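# The Anchored PC-Algorithm: Long Paths Are Negligible in Large Random Networks, with or without Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that learn a causal graph by conditioning on small sets assume that long paths carry negligible dependence. This is usually guaranteed by restricting the strength of the interactions. We prove that in large random networks no such restriction is needed, once a few randomly chosen *anchor* variables are added to every conditioning set. The result holds for every graph model on $p$ nodes within relative entropy $O(p)$ of a sparse Erdős–Rényi graph, including power law and preferential attachment graphs. The mechanisms are arbitrary noisy functions of discrete variables and may be chosen after seeing the graph. Feedback loops and multiple equilibria are allowed. For all but $o(p)$ nodes, blocking the paths of length at most $\gamma$ to any other node leaves conditional mutual information $O(\beta^\gamma)$, where $\beta<1$ does not depend on the degrees. For monotone mechanisms, an anchored version of the reduced PC-Algorithm therefore recovers the neighbours and v-structures of all but $o(p)$ nodes whenever the sample size satisfies $n/\log p\to\infty$, with no faithfulness assumption. We prove corresponding results for standardized linear models, without walk-summability or a bound on the condition number.

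## 1 Introduction

Directed graphs describe regulatory relationships in many biological systems, and learning them from observational data is a first step towards designing experiments. Constraint-based methods do this by testing conditional independence. The best known is the PC-Algorithm [20], which is consistent in high dimensions [12]. Its cost grows with the maximum degree, however, and it needs a strong faithfulness condition that often fails [21].

Sondhi and Shojaie [18] observed that two nodes of a large random network are joined by few short paths, even when the network has hubs. Their reduced PC-Algorithm (rPC) blocks these paths and ignores the rest. The idea originates in work of Anandkumar et al. [1] on undirected models, and Chen, Drton and Shojaie [7] extended it to latent variables. All of these works need a condition on the distribution, such as walk-summability, that makes long paths negligible.

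There is reason to expect such a condition to be essential. The number of paths can grow exponentially with their length, and strong mechanisms can amplify a signal. For Ising models, several local methods fail once long-range correlations appear [3]. Bresler's algorithm [6] avoids this by conditioning on a superset of an entire neighbourhood.

Feedback adds further difficulties. In cyclic graphs, d-separation need not imply conditional independence [19], even for discrete equations with a unique solution [15]. The available Markov properties require solvability conditions on subsystems [4]. Even under those conditions, non-adjacent nodes can be inseparable, so exact independence relations do not determine the skeleton [13, 17].

In this paper, we show that the randomness of the graph can replace assumptions on the strength of the interactions. The only obstruction is dependence through a global state of the network, and conditioning on a few random nodes removes it. Theorem 1 establishes the decay of long-path dependence for arbitrary discrete mechanisms and arbitrary equilibria. Theorem 2 uses it to learn the graph, including edges and orientations inside feedback loops. Theorem 3 treats the linear model of [18]. To our knowledge, these are the first guarantees for learning by local separation that derive the decay without a weak-interaction condition. They allow $o(p)$ exceptional nodes, and some exceptions are unavoidable at this level of generality.

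Several ideas in the proof have antecedents. Conditioning on random coordinates is the pinning method of Montanari [14] and Raghavendra and Tan [16]. The closest earlier result is that of Coja-Oghlan and Perkins [8], who used pinning to show that Gibbs measures of random factor graphs are mixtures of locally tree-like states. Their weight functions are drawn as part of the random model, and their long-range statement concerns an average pair of nodes. Structure learning requires control of *every* partner of a node, and our mechanisms may be adversarial. Our Lemma 1 is related to the entropy inequalities for random regular graphs of Bowen [5] and Backhausz and Szegedy [2].

Section 2 gives background and Section 3 presents the algorithm. The theorems are stated in Section 4, and Section 5 gives examples showing their limits. Section 6 concludes. Proofs are in the appendices.

## 2 Preliminaries

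### 2.1 Background

Let $G=(V,E)$ be a directed graph on $V=\{1,\dots,p\}$ without self-loops. Directed cycles are allowed. Paths, cycles and distances ignore edge directions unless stated otherwise, and two opposite edges form a cycle of length two. We write $pa(v)$ for the parents of $v$, and $N_t(B)$ for the nodes within distance $t$ of a set $B$. A *polytree* is a connected subgraph without cycles.

Consider variables with values in $\mathcal A=\{0,\dots,q-1\}$ that satisfy
$$X_v=f_v(X_{pa(v)},\epsilon_v),\qquad v\in V, \tag{1}$$
with independent errors. The *mechanism* of $v$ is $K_v(a\mid x)=\Pr\{f_v(x,\epsilon_v)=a\}$.

With feedback, (1) may have several solutions or none. We allow any rule for choosing a solution, and we allow data to be recorded only on an event, of probability $e^{-\zeta}$, on which a solution exists. The statement that a given $x$ solves (1) is an intersection of $p$ independent events. The law $P$ of the recorded solution therefore satisfies
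$$P(x)\le e^{\zeta}\prod_{v}K_v(x_v\mid x_{pa(v)}). \tag{2}$$
This is all that we use about $P$. Every Bayesian network satisfies (2) with $\zeta=0$. Cyclic systems with nondecreasing $f_v$ always have a solution, so they too can be observed with $\zeta=0$.

**Definition 1.** A set $S\subset V\setminus\{v,w\}$ *$\gamma$-locally d-separates* $v$ and $w$ if every path of length at most $\gamma$ between them contains either a non-collider in $S$, or a collider that has no directed path of length at most $\gamma$ to $S$. Paths of length zero are included.

We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy. The total correlation and the average pairwise information are
$$\mathrm{TC}(X_T)=\sum_{u\in T}H(X_u)-H(X_T),\qquad \bar I(X)=\frac1{p^2}\sum_{u,w\in V}I(X_u;X_w).$$
Conditional versions are defined in the usual way. We use Pinsker's inequality $\|P-Q\|_1^2\le 2D(P\|Q)$, the variational inequality
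$$\mathbb E_PF\le D(P\|Q)+\log\mathbb E_Qe^F, \tag{3}$$
and the following bound, which comes from counting empirical distributions on a finite set $\mathcal X$ [9]:
$$\sum_{y\in\mathcal X^r}\max_Q Q^{\otimes r}(y)\le (r+1)^{|\mathcal X|}. \tag{4}$$

### 2.2 The Reduced PC-Algorithm

The rPC algorithm deletes the edge between $i$ and $j$ when some set of size at most $\eta$ makes their partial correlation small. Its analysis in [18] concerns acyclic linear models with bounded covariance and precision matrices. It assumes a faithfulness condition, and either a weight matrix of spectral norm below one or a direct $O(\beta^\gamma)$ bound on the total weight of long paths. Appendix B of [18] offers numerical evidence that standardizing the variables makes long treks small. Theorem 3 proves a form of this suggestion.

## 3 The Anchored PC-Algorithm

The method rests on two observations.

First, a random graph cannot be compressed. If the parents of many nodes were dependent while typical pairs of nodes were not, a few samples would help to locate those parents. This would give a description of the graph shorter than its entropy. So it suffices to make *typical* pairs nearly independent, which conditioning on a few random nodes achieves. Most neighbourhoods then behave like Bayesian networks on polytrees.

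Second, conditioning on a variable $X_w$ can disturb these local factorizations by a total amount no greater than its entropy. Noise forces almost all of this amount to be spent near $w$. Almost nothing is left to disturb a distant node.

Write $\hat I$ for conditional mutual information under the empirical distribution.

**Algorithm 1 (anchored rPC).** The input is $n$ independent observations, a threshold $\alpha$, and an integer $m$.

1. Draw $t$ uniformly from $\{0,\dots,m-1\}$. Draw $t$ nodes independently and uniformly. These form the set $U$ of *anchors*.
2. Start from the complete undirected graph. Delete the edge between $i$ and $j$ if $\hat I(X_i;X_j\mid X_S,X_U)\le\alpha$ for some $S\subset V\setminus\{i,j\}$ with $|S|\le1$.
3. For every node $v$ and every two remaining neighbours $i,j$ of $v$, report $i\to v\leftarrow j$ if $\hat I(X_i;X_j\mid X_U)\le\alpha$.

The same anchors are used throughout. The algorithm performs $O(p^3)$ tests, whatever the degrees.

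## 4 Algorithm Analysis and Asymptotics

Throughout, $p\to\infty$, $m\to\infty$ and $m=o(p)$. The growth of $m$ may be arbitrarily slow. The graph is drawn first, the model is then chosen as an arbitrary function of the graph, and the anchors and data are drawn last. A property holds for *almost all nodes* if the fraction of nodes violating it tends to zero in probability.

### 4.1 Consistency

Let $\mathbb G_p$ be the law under which each directed edge is present independently with probability $1/p$.

**Assumption 1 (Large random network).** For a constant $C$, $D(\mathrm{law}(G)\,\|\,\mathbb G_p)\le Cp$.

**Assumption 2 (Noisy discrete mechanisms).** The alphabet size $q$ is fixed, $K_v(a\mid x)\ge\kappa>0$ for all $v,a,x$, and (2) holds with a deterministic $\zeta=o(p)$.

Our main result is the following.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Fix integers $\eta\ge0$ and $L\ge1$, and put $k=\eta+2$ and $\gamma=3k^2L$. Almost all nodes $v$ have the following property. For every node $w\neq v$ and every set $S$ of size at most $\eta$ that $\gamma$-locally d-separates $v$ and $w$,*
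$$I(X_v;X_w\mid X_S,X_U)\le 2kq^k(1-\kappa)^L .$$

The bound is $O(\beta^\gamma)$ with $\beta=(1-\kappa)^{1/(3k^2)}$. Only $v$ has to be typical. The node $w$ and the members of $S$ may be hubs or other exceptional nodes.

To detect edges, we need them to have a minimum strength. We use the familiar condition that each regulator is an activator or a repressor.

**Definition 2.** A node $v$ is *$\lambda$-monotone* if each parent $u$ has a sign $\sigma_{uv}\in\{-1,1\}$ such that raising $x_u$ by one raises $\sigma_{uv}\sum_{b\ge a}K_v(b\mid x)$ by at least $\lambda$, for all $1\le a\le q-1$ and all $x$ with $x_u<q-1$.

This concerns a single mechanism and places no condition on cancellation between paths.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $n\ge q^{2m}\log p$. Fix $\lambda\in(0,1]$ and $0<\alpha<\alpha_0:=\kappa^{12}\lambda^4/(2q^2)$. For almost all nodes $v$, the output of Algorithm 1 satisfies the following.*

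*(a) Every reported neighbour of $v$ is a true neighbour.*

*(b) Every edge at $v$ that points into a $\lambda$-monotone node is retained.*

*(c) If $v$ and its children are $\lambda$-monotone, then $i\to v\leftarrow j$ is reported exactly when $i$ and $j$ are distinct parents of $v$.*

In case (c), the entire parent set is recovered whenever $v$ has at least two parents, whether or not $v$ lies on a feedback loop.

### 4.2 Linear Structural Equation Models

**Assumption 3 (Standardized linear model).** We have $X=WX+\epsilon$, where $W_{vu}=0$ unless $u\in pa(v)$, and $|W_{vu}|\le M$. The errors are independent and centred, with $\mathrm{Var}(\epsilon_v)\ge\kappa\in(0,1)$, and $\mathrm{Var}(X_v)\le1$. Finally, $0<|\det(\mathrm{Id}-W)|\le e^{o(p)}$.

The determinant equals one for every acyclic graph. Let $R_v$ be the residual from the population linear regression of $X_v$ on $X_U$, and let
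$$X^{(L)}=\sum_{j<L}W^j\epsilon$$
be the contribution of short directed walks. In this model, call $v$ $\lambda$-monotone if $|W_{vu}|\ge\lambda$ for all its parents $u$.

**Theorem 3.** *Suppose Assumptions 1 and 3 hold.*

*(i) For each fixed $L\ge1$, almost all nodes satisfy $\mathrm{Var}(R_v-X_v^{(L)})\le2(1-\kappa)^L$.*

*(ii) Suppose also that the standardized errors are uniformly sub-Gaussian and that $n/(m+\log p)\to\infty$. Run Algorithm 1 with absolute sample partial correlations in place of $\hat I$, taken to be zero if $i$ or $j$ is an anchor. For fixed $\lambda\in(0,1]$ and $0<\alpha<\lambda^2\kappa^3/8$, conclusions (a)–(c) of Theorem 2 hold for almost all nodes.*

By (i), the partial covariance of any two non-exceptional nodes given the anchors equals its sum over short treks, up to $O\{(1-\kappa)^{L/2}\}$. The spectral norms of $W$, the covariance matrix and the precision matrix may all diverge.

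### 4.3 On the Random Network Assumption

Since $-\log\mathbb G_p(G)\le|E|\log p+p$, Assumption 1 holds whenever
$$H(G)\ge\mathbb E|E|\log p-O(p).$$
This covers sparse Erdős–Rényi and random regular graphs under any rule for orienting their edges.

If edges are independent with probabilities $w_{uv}/p$, the relative entropy is at most $p+p^{-1}\sum w_{uv}\log w_{uv}$. This covers sparse block models, layered networks, and power law graphs with prescribed expected degrees and any exponent above two.

If each node draws a bounded number of neighbours in turn, from laws $\pi$ that may depend on the past, the chain rule shows that it suffices for $\mathbb E\sum_u\pi_u\log(p\pi_u)$ to be bounded on average over the draws. For uniform attachment to $t$ existing nodes, this quantity is $\log(p/t)$. Preferential attachment adds $O(1)$, because its empirical degree moment of order $3/2$ has bounded expectation.

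### 4.4 Tuning Parameter Selection

Any sufficiently small fixed $\alpha$ is valid, and the algorithm does not need $\gamma$ or $C$. If $n/\log p\to\infty$, the choice
$$m=\Big\lfloor\min\big\{\tfrac12\log_q(n/\log p),\ \sqrt p\big\}\Big\rfloor$$
meets the conditions of Theorem 2. With $q=2$, it also meets those of Theorem 3.

## 5 Examples

**Anchors are needed in Theorem 1.** Give each node $101$ distinct random parents. Let its binary value be forced to $0$ with probability $1/100$, be forced to $1$ with probability $1/100$, and otherwise follow the majority of its parents. A fair coin selects the greatest or the least solution.

For a set $B$ of size $\lceil p/10\rceil$ and large $p$, a node has most of its parents in $B$ with probability at most $(2/3)^{101}$. Hence, except with probability $4^p(2/3)^{101p/20}\to0$, every such $B$ has fewer than $p/20$ such nodes. With probability tending to one, fewer than $p/20$ nodes are forced to $0$.

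The greatest solution is reached from the all-ones vector by switching off one node at a time. By the two bounds above, the set of zeros never reaches size $\lceil p/10\rceil$. The least solution is symmetric. The average of $\mathrm{Cov}(X_v,X_w)$ is therefore at least $0.16-o(1)$, although all but $o(p^2)$ pairs are at distance greater than $\gamma$.

**The order $O(p)$ in Assumption 1 is sharp for Theorem 1.** Take $J$ independent copies of this example, each with $p/J$ nodes, where $J\to\infty$ arbitrarily slowly. The relative entropy is $O(p\log J)$. With $m=\lceil\sqrt J\rceil$, most copies contain no anchor, and the conclusion fails.

**Order $\log p$ samples are needed in Theorem 2.** Give each node two random parents and a fixed symmetric activating mechanism. Then $H(G)\sim2p\log p$, and recovering almost all parent sets leaves conditional entropy $o(p\log p)$. The data have entropy at most $np\log q$, so $n\ge(2-o(1))\log_qp$.

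**Exact recovery is impossible under the assumptions of Theorem 3.** Assumption 1 permits an arbitrary isolated component on three nodes. A Gaussian triangle whose two directed paths cancel has the same law as a v-structure.

## 6 Discussion

In a large random network, the negligibility of long paths follows from the randomness of the wiring, a minimum amount of noise, and conditioning on a few anchors. Weak interactions, acyclicity and uniqueness of the equilibrium are not needed.

The results are asymptotic, and we have not evaluated the algorithm numerically. The proof gives no rate for the fraction of exceptional nodes, and the largest hubs may be among them. Obtaining such a rate remains open, as does an extension to continuous nonlinear models, where a Jacobian determinant enters the analogue of (2).

## Appendix A. Proof of Theorem 1

Lemmas 1 and 2 extract the properties of the graph that we need. Lemma 3 describes the effect of the anchors. Lemma 4 bounds the total failure of local factorizations, and Lemma 5 shows that a polytree forgets its inputs. Lemma 6 combines them.

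Define
$$b_G(q,s,\delta)=\frac1p\max\Big\{\sum_{T\in\mathcal T}\mathrm{TC}(X_T)-\mathrm{TC}(X)\Big\}.$$
The maximum is over **all** laws of $X$ on $\mathcal A^V$ with $\bar I(X)\le\delta$, and all collections $\mathcal T$ of at most $p$ edge-disjoint polytrees in $G$, each with at most $s$ nodes. This quantity is nonnegative and nondecreasing in $q$, $s$ and $\delta$.

**Lemma 1.** *Under Assumption 1, there is a constant $c=c(C,q,s)$ such that, for every integer $r\ge1$ with $q^r\log(p+1)\le p$,*
$$\mathbb E\,b_G(q,s,q^{-4r}/r)\le c\,\frac{\log(r+1)}r .$$

*Proof.* For each $G$, fix a maximizing law and collection. Add a one-node tree for every uncovered node, which does not change the objective. If $n_u$ is the number of trees containing $u$, then $n_u\ge1$, $\sum_u(n_u-1)\le sp$ and $|\mathcal T|\le2p$.

Given $G$, draw $r$ independent copies of $X$, and let $Y_u\in\mathcal A^r$ list the values at $u$. Let $\mu$ be the empirical distribution of $Y_1,\dots,Y_p$, and put $c_u=-\log\mu(Y_u)$. Entropies of $X$ are computed given $G$, and $\mathbb E_G$ denotes expectation given $G$. We bound $I(G;Y)$ from both sides.

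*Upper bound.* By (4), the function that maps a value of $Y$ to $\prod_u\mu(Y_u)$ has total mass at most $(p+1)^{q^r}\le e^p$. Hence $H(Y)\le\mathbb E\sum_uc_u+p$, and
$$I(G;Y)\le\mathbb E\Big[\sum_uc_u-rH(X)\Big]+p. \tag{5}$$

*Lower bound.* For $j\le s$ and $y\in(\mathcal A^j)^r$, let
$$\nu_j(y)=(r+1)^{-q^s}\max_QQ^{\otimes r}(y).$$
By (4), $\nu_j$ has total mass at most one. For any polytree $T$ on $j$ nodes of $V$, whether or not it lies in $G$, put
$$\omega(T)=\frac{\nu_j(Y_T)}{\prod_{u\in T}\mu(Y_u)}.$$
Each value $y$ occurs at $p\mu(y)$ nodes, so this ratio sums to at most $p^j$ over all $j$-tuples of nodes. A set of $j$ nodes supports $2^{j-1}j^{j-2}$ polytrees. Thus, for every $Y$,
$$\sum_{|T|\le s}p^{-(|T|-1)}\omega(T)\le C_sp,\qquad C_s=\sum_{j=1}^s2^{j-1}j^{j-2}.$$

Let $\Psi(G,Y)$ be the sum of $\prod_T\omega(T)$ over all edge-disjoint collections of such polytrees in $G$. Under $\mathbb G_p$, a given edge-disjoint collection is present with probability $\prod_Tp^{-(|T|-1)}$. For fixed $Y$, therefore,
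$$\mathbb E_{\mathbb G_p}\Psi\le\prod_T\big\{1+p^{-(|T|-1)}\omega(T)\big\}\le e^{C_sp}.$$
Apply (3) to the law of $(G,Y)$ and the reference law $\mathbb G_p\otimes\mathrm{law}(Y)$. This gives $\mathbb E\log\Psi\le I(G;Y)+(C+C_s)p$. Keep only the term of $\Psi$ given by $\mathcal T$, and in $\nu_j$ take $Q$ to be the law of $X_T$. We obtain
$$\mathbb E\Big[\sum_un_uc_u-r\sum_{T\in\mathcal T}H(X_T)\Big]\le I(G;Y)+\{C+C_s+2q^s\log(r+1)\}p. \tag{6}$$

*Comparing $c_u$ with entropy.* Let $\bar\mu=\mathbb E_G\mu$ and $\xi=\max_y|\mu(y)-\bar\mu(y)|$. Let $Y'$ be an independent copy of $Y$ given $G$. By Pinsker's and Jensen's inequalities,
$$\begin{aligned}
\mathbb E_G\xi^2&\le\sum_y\mathrm{Var}_G\,\mu(y)=\frac1{p^2}\sum_{u,w}\big\{{\Pr}_G(Y_u=Y_w)-{\Pr}_G(Y_u=Y'_w)\big\}\\
&\le\{r\bar I(X)\}^{1/2}\le q^{-2r}.
\end{aligned}$$
Now $\mu(y)\le\{\bar\mu(y)+q^{-r}\}(1+q^r\xi)$. The first factor has total mass two, and the second has mean at most two. Hence
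$$\mathbb E_Gc_u\ge rH(X_u)-\log4. \tag{7}$$

Substitute (5) into (6). The coefficient of $c_u$ is $n_u-1\ge0$, so (7) applies and gives
$$r\,\mathbb E\Big[\sum_{T\in\mathcal T}\mathrm{TC}(X_T)-\mathrm{TC}(X)\Big]\le\{1+C+C_s+s\log4+2q^s\log(r+1)\}p.\qquad\square$$

Call a deterministic sequence of graphs *tame* if it has the following properties.

- **(T1)** $|E|=O(p)$, and $|N_t(B)|=o(p)$ whenever $t$ is fixed and $|B|=o(p)$.
- **(T2)** For each fixed $t$, only $o(p)$ nodes lie on cycles of length at most $t$.
- **(T3)** $b_G(q,s,\delta_p)\to0$ for all fixed $q,s$ and all $\delta_p\to0$.

By (T1), if $s_p\to\infty$, only $o(p)$ nodes have $|N_t(u)|>s_p$. Indeed, each of them is within distance $t$ of a node of diverging degree.

**Lemma 2.** *Under Assumption 1, for every $\tau>0$ there are sets of graphs $\mathcal G_p$, with $\Pr(G\in\mathcal G_p)\ge1-\tau$, such that every sequence chosen from them is tame.*

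*Proof.* Under $\mathbb G_p$, the in-degrees $d_v$ are independent and $\Pr(d_v=j)\le1/j!$. Since $\sum_jj^{j/2}/j!<\infty$, inequality (3) gives $\mathbb E\sum_vd_v\log d_v=O(p)$ under the law of $G$. The same holds for out-degrees. With probability at least $1-\tau/3$, both sums are at most $C'p$ for a constant $C'$. Then $|E|=O(p)$, and for every $\Delta>1$ at most $2\Delta|B|+2C'p/\log\Delta$ edges meet a set $B$. This gives (T1).

Let $\chi_t$ be the largest number of node-disjoint cycles of length at most $t$. Summing over disjoint collections as in Lemma 1,
$$\mathbb E_{\mathbb G_p}\,p^{\chi_t}\le\prod_{\text{cycles}}\big(1+p^{1-\text{length}}\big)\le\exp(2^{t+1}p).$$
By (3), $\mathbb E\chi_t\le(C+2^{t+1})p/\log p$. Markov's inequality and a union bound give constants $C''_t$ such that, with probability at least $1-\tau/3$, $\chi_t\le C''_tp/\log p$ for all $t$. Every short cycle meets a maximal disjoint collection, so (T1) gives (T2).

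For each $s\ge2$, choose $r_s$ so that the bound of Lemma 1 with $q=s$ is at most $\tau2^{-s}/(3s)$. With probability at least $1-\tau/3$, we have $b_G(s,s,s^{-4r_s}/r_s)\le1/s$ for all $s$ with $s^{r_s}\log(p+1)\le p$. Monotonicity gives (T3). $\square$

**Lemma 3 (pinning [14, 16]).** *For any function $Y$ of $X$, the anchors satisfy $\mathbb E_U\bar I(X\mid Y,X_U)\le(\log q)/m$.*

*Proof.* Let $h_t$ be the mean of $p^{-1}\sum_uH(X_u\mid Y,X_U)$ when $t$ anchors are drawn. The mean of $\bar I(X\mid Y,X_U)$ with $t$ anchors is $h_t-h_{t+1}$. Average over $t<m$. $\square$

Put $Z=X_U$. By Lemmas 2 and 3, with probability at least $1-2\tau$ we have $G\in\mathcal G_p$ and $\bar I(X\mid Z)\le(\log q)/(\tau m)$. For each $p$, take the pair $(G,U)$ with these properties that has the most exceptional nodes. It then suffices to show that there are $o(p)$ exceptional nodes along every deterministic sequence for which
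$$G\text{ is tame},\qquad\bar I(X\mid Z)\to0,\qquad H(Z)=o(p).$$
We work with such a sequence from now on.

A *piece* is a polytree $T$ in $G$ together with a nonempty set of its nodes, called *heads*, such that the edges of $T$ are exactly the edges of $G$ pointing into the heads. Its other nodes are *inputs*. We write $X_{\rm hd}$ and $X_{\rm in}$ for the corresponding variables.

For a function $Y$ of $X$, let $Q_{T,Y}$ be the Bayesian network on $T$ in which the inputs are independent, with their true marginal laws given $Y$, and each head $v$ follows $K_v$. Put $e_v=-\mathbb E\log K_v(X_v\mid X_{pa(v)})$, and define
$$\begin{aligned}
a(T\mid Y)&=\sum_{v\text{ head}}e_v-H(X_{\rm hd}\mid X_{\rm in},Y),\\
d(T\mid Y)&=a(T\mid Y)+\mathrm{TC}(X_{\rm in}\mid Y)=\mathbb E\,D\big\{P(X_T\mid Y)\,\|\,Q_{T,Y}\big\}.
\end{aligned}$$
The quantity $a$ is the mean relative entropy of $P(X_{\rm hd}\mid X_{\rm in},Y)$ from the product of the head mechanisms. Thus $0\le a\le d$.

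**Lemma 4.** *Let $\mathcal T$ be a collection of pieces of bounded size with disjoint sets of heads, and let $Y$ be a function of $X$. Both may depend on $p$.*

*(i) If $\bar I(X\mid Y)\to0$, then $\sum_{T\in\mathcal T}d(T\mid Y)\le H(Y)+o(p)$.*

*(ii) In all cases, $\sum_{T\in\mathcal T}a(T\mid Y)\le H(Y)+o(p)$.*

*Proof.* (i) Put $j_v=H(X_v\mid Y)-e_v\le\log q$. For every piece,
$$\mathrm{TC}(X_T\mid Y)=d(T\mid Y)+\sum_{v\text{ head}}j_v. \tag{8}$$
By (2), $H(X)\ge\sum_ve_v-\zeta$. Since $H(X\mid Y)=H(X)-H(Y)$,
$$\mathrm{TC}(X\mid Y)\le\sum_{v\in V}j_v+H(Y)+\zeta. \tag{9}$$

Fix $s$ larger than the sizes of the pieces. For each node that is not yet a head and has fewer than $s$ parents, add the piece with that node as its only head. The enlarged collection is edge-disjoint and has at most $p$ members. At most $|E|/s$ nodes are not heads.

Apply (T3) to the law of $X$ given $Y=y$, whenever this law has $\bar I\le\bar I(X\mid Y)^{1/2}$. The other values of $y$ have probability $o(1)$, and for them the sum of total correlations is at most $sp\log q$. Hence, for the enlarged collection,
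$$\sum_T\mathrm{TC}(X_T\mid Y)\le\mathrm{TC}(X\mid Y)+o(p). \tag{10}$$
Together, (8)–(10) give
$$\sum_{T\in\mathcal T}d(T\mid Y)\le H(Y)+|E|(\log q)/s+o(p).$$
Since $s$ is arbitrary, (i) follows.

(ii) By Lemma 3, there is a set $U'$ of at most $\sqrt p$ nodes such that $Y'=(Y,X_{U'})$ satisfies $\bar I(X\mid Y')\to0$. Further conditioning cannot increase entropy, so $a(T\mid Y)\le a(T\mid Y')\le d(T\mid Y')$. Apply (i), using $H(Y')\le H(Y)+o(p)$. $\square$

For a nonempty set $A$ with $|A|\le k$, the *level* of a node is the length of its shortest directed path to $A$. Let $G_\ell(A)$ consist of the nodes of level at most $\ell$ and all edges into nodes of level less than $\ell$. For $\ell\ge1$, a component without cycles is a piece whose heads are its nodes of level less than $\ell$. These include its nodes in $A$.

Each component is covered by at most $k$ balls of radius $\ell$, so a shortest path in it has at most $k(2\ell+1)$ nodes. For $\ell\le kL$, its diameter is therefore less than $\gamma$. If it has a cycle, it has one of length less than $2\gamma$. Put $\varphi=q^k(1-\kappa)^L$.

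**Lemma 5.** *Suppose $G_{kL}(A)$ has no cycles. There is $\ell\in\{L,2L,\dots,kL\}$ such that every component $T$ of $G_\ell(A)$ satisfies $I_Q(X_{A\cap T};X_{\rm in})\le\varphi$. Here $Q$ is any Bayesian network on $T$ with independent inputs and head mechanisms $K_v$.*

*Proof.* The number of components of $G_\ell(A)$ is nonincreasing in $\ell$ and lies between $1$ and $k$. So for some listed $\ell$, the forests $G_{\ell-L}(A)$ and $G_\ell(A)$ have equally many components. Passing from the first to the second adds as many edges as nodes. Each new node has a new edge to the level below it, so there are no other new edges. The new edges thus form disjoint trees directed towards the nodes of level $\ell-L$, with all inputs at depth $L$.

Consider the squared maximal correlation
$$\rho^2(F;F')=\sup_g\frac{\mathrm{Var}\,\mathbb E\{g(F)\mid F'\}}{\mathrm{Var}\,g(F)}.$$
It does not increase when $F$ is passed through a Markov kernel. For independent pairs $(F_i,F'_i)$, Witsenhausen's theorem [23] states that $\rho^2\{(F_i)_i;(F_i')_i\}=\max_i\rho^2(F_i;F_i')$.

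Since $K_u\ge\kappa$, we may generate $X_u$ as a uniform value with probability $\kappa$, and otherwise as a variable $X'_u$ drawn from another kernel given $X_{pa(u)}$. Then $\mathrm{Var}\,g(X_u)\ge(1-\kappa)\mathrm{Var}\,g(X'_u)$, while
$$\mathrm{Var}\,\mathbb E\{g(X_u)\mid X_{\rm in}\}=(1-\kappa)^2\,\mathrm{Var}\,\mathbb E\{g(X'_u)\mid X_{\rm in}\}.$$
Hence $\rho^2(X_u;X_{\rm in})\le(1-\kappa)\rho^2(X_{pa(u)};X_{\rm in})$.

Apply this inequality and Witsenhausen's theorem along the disjoint trees. The vector of variables at level $\ell-L$ has $\rho^2\le(1-\kappa)^L$ with $X_{\rm in}$. The same holds for $X_{A\cap T}$, which is generated from that vector with fresh noise. Finally,
$$I_Q(X_{A\cap T};X_{\rm in})\le\sum_x\frac{\mathrm{Var}\,Q(X_{A\cap T}=x\mid X_{\rm in})}{Q(X_{A\cap T}=x)}\le q^k(1-\kappa)^L.\qquad\square$$

**Lemma 6.** *All but $o(p)$ nodes $v$ have the following property. For every $A\ni v$ with $|A|\le k$, there is $1\le\ell\le kL$ such that the component $T$ of $G_\ell(A)$ containing $v$ is a piece and*
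$$I(X_{A\cap T};X_{A\setminus T}\mid Z)+d(T\mid Z)\le2k\varphi. \tag{11}$$

*Proof.* Suppose that, along a subsequence, $\Omega(p)$ nodes fail. For each of them choose a set $A_v$ witnessing the failure. Put $\ell_0=kL$.

*Step 1: separating the witnesses.* We use a variant of the sunflower argument [10]. Let $t$ be the smallest integer for which, along some subsequence, there are a set $B$ of size $o(p)$ and a set $F$ of $\Omega(p)$ failing nodes with $|A_v\setminus B|\le t$ for all $v\in F$. Since $v\in A_v$, we have $1\le t\le k$. Fix these choices and put $A'_v=A_v\setminus B$. Minimality of $t$ implies:

> $(\ast)$ Along any further subsequence, a set of size $o(p)$ meets $A'_v$ for only $o(p)$ nodes $v\in F$.

Discard from $F$ the nodes in $B$. Also discard those for which $A'_v$ is within distance $2\ell_0$ of $B$ or of a cycle of length at most $2\gamma$. By (T1), (T2) and $(\ast)$, this removes $o(p)$ nodes.

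Next, there is a fixed $s$ such that, along a further subsequence, at least half of the remaining $v$ satisfy $|N_{\ell_0}(u)|\le s$ for all $u\in A'_v$. Otherwise, for some slowly diverging $s_p$, more than half of the $A'_v$ would meet $\{u:|N_{\ell_0}(u)|>s_p\}$. This set has size $o(p)$, contradicting $(\ast)$. Keep only those $v$ that satisfy the bound.

Among them, choose a maximal set $J$ whose sets $A'_v$ are at pairwise distance greater than $2\ell_0$. Then $N_{2\ell_0}(\bigcup_{v\in J}A'_v)$ meets every remaining $A'_v$. By (T1) and $(\ast)$, $|J|=\Omega(p)$.

For $v\in J$, let $\ell_v$ be given by Lemma 5 for $A'_v$. Let $\mathcal T$ contain all components of the graphs $G_{\ell_v}(A'_v)$, $v\in J$. These are at most $k|J|$ node-disjoint pieces, each with at most $ks$ nodes. Because $A'_v$ is far from $B$, each is also a component of the corresponding $G_{\ell_v}(A_v)$. Write $A_T$ for the intersection of $T$ with the corresponding $A_v$, and $T_v$ for the piece containing $v$. Let $\mathcal T'$ consist of the pieces other than the $T_v$.

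*Step 2: comparing entropies.* Lemma 4(i) gives $\sum_{T\in\mathcal T}d(T\mid Z)=o(p)$. Mutual information is uniformly continuous on a fixed finite alphabet. Pinsker's inequality and Lemma 5 therefore give
$$\sum_{T\in\mathcal T}I(X_{A_T};X_{\rm in}\mid Z)\le k|J|\varphi+o(p). \tag{12}$$
Now let $Y=\big(Z,X_B,(X_{A_T})_{T\in\mathcal T'}\big)$. Then
$$H(Y)\le\sum_{T\in\mathcal T'}H(X_{A_T}\mid Z)+o(p). \tag{13}$$
For every $T\in\mathcal T$,
$$\begin{aligned}
a(T\mid Y)&=a(T\mid Z)+I(X_{\rm hd};Y\mid X_{\rm in},Z)\\
&\ge I(X_{A_T};Y\mid Z)-I(X_{A_T};X_{\rm in}\mid Z).
\end{aligned}$$
Sum over $\mathcal T$ and apply Lemma 4(ii). For $T\in\mathcal T'$ we have $I(X_{A_T};Y\mid Z)=H(X_{A_T}\mid Z)$, so these terms cancel the sum in (13). By (12), what remains is
$$\sum_{v\in J}I(X_{A_v\cap T_v};Y\mid Z)\le k|J|\varphi+o(p).$$
Each $X_{A_v\setminus T_v}$ is a function of $Y$. The left sides of (11) for $v\in J$ thus sum to at most $k|J|\varphi+o(p)$. But each exceeds $2k\varphi$, and $|J|=\Omega(p)$. This is a contradiction. $\square$

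*Proof of Theorem 1.* Let $v$ satisfy Lemma 6, and take $A=\{v,w\}\cup S$. Define a law on $\mathcal A^A$ by
$$\tilde P_Z=Q_{T,Z}(X_{A\cap T})\otimes P(X_{A\setminus T}\mid Z).$$
By (11) and data processing,
$$\mathbb E\,D\big\{P(X_A\mid Z)\,\|\,\tilde P_Z\big\}\le2k\varphi. \tag{14}$$

Under $\tilde P_Z$, the variables $X_v$ and $X_w$ are independent given $X_S$. If $w\notin T$, this follows from the product form. If $w\in T$, recall that all paths in $T$ have length less than $\gamma$. By Definition 1, $S\cap T$ then d-separates $v$ and $w$ in $T$, and the Markov property of $Q_{T,Z}$ applies.

A conditional mutual information is at most the relative entropy from any law under which that conditional independence holds. Hence (14) gives $I(X_v;X_w\mid X_S,Z)\le2k\varphi$. $\square$

## Appendix B. Proof of Theorem 2

**Lemma 7.** *Let $Q$ be a Bayesian network on a piece, with independent inputs and head mechanisms $K_v$. All nodes named below are heads.*

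*(i) If $u\to w$ and $w$ is $\lambda$-monotone, then $I_Q(X_u;X_w)\ge\alpha_0$ and $I_Q(X_u;X_w\mid X_t)\ge\alpha_0$ for every other head $t$.*

*(ii) If $i,v,j$ is a path without a collider and both of its edges point into $\lambda$-monotone nodes, then $I_Q(X_i;X_j)\ge\alpha_0$.*

*Proof.* Any value of one head has probability at least $\kappa$. Any pair of values of two heads has probability at least $\kappa^2$.

(i) Fix a value $x$ of $X_t$. If the path from $w$ to $t$ starts with a parent of $w$, then
$$Q(X_u=a,X_w=b,X_t=x)=Q(X_u=a,X_t=x)\,\bar K(b\mid a).$$
If it starts with a child of $w$, this probability equals
$$Q(X_u=a)\,\bar K(b\mid a)\,Q(X_t=x\mid X_w=b).$$
In both cases, $\bar K$ averages $K_w$ over the other parents of $w$, with weights that do not depend on $a$. The conditional law of $(X_u,X_w)$ thus has the form $\pi(a,b)=g(a)\bar K(b\mid a)h(b)$, with $g(a)h(b)\ge\kappa^3$. The same is true without conditioning. Now
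$$\sum_{b\ge1}\big\{\bar K(0\mid0)\bar K(b\mid1)-\bar K(b\mid0)\bar K(0\mid1)\big\}=\bar K(0\mid0)-\bar K(0\mid1),$$
which has absolute value at least $\lambda$. So some $2\times2$ minor of $\pi$ has absolute value at least $\kappa^6\lambda/q$. Minors vanish on product laws and are $1$-Lipschitz in $\ell_1$. Pinsker's inequality gives mutual information at least $(\kappa^6\lambda/q)^2/2\ge\alpha_0$.

(ii) We may assume $v\to j$. The function $g(b)=Q(X_j\ge1\mid X_v=b)$ has increments of constant sign and size at least $\lambda$. If $v\to i$, the same holds for $Q(X_i\ge1\mid X_v=b)$. If $i\to v$, summation by parts shows that $\mathbb E\{g(X_v)\mid X_i=a\}$ has increments of constant sign and size at least $\lambda^2$. Apply the identity
$$\mathrm{Cov}\{g_1(F),g_2(F)\}=\sum_{a<b}Q(F=a)Q(F=b)\{g_1(b)-g_1(a)\}\{g_2(b)-g_2(a)\},$$
with $F=X_v$ in the first case and $F=X_i$ in the second. The events $\{X_i\ge1\}$ and $\{X_j\ge1\}$ have covariance at least $\kappa^2\lambda^2$ in absolute value. Pinsker's inequality gives mutual information at least $2\kappa^4\lambda^4\ge\alpha_0$. $\square$

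*Proof of Theorem 2.* Any three variables together with $Z$ take at most $N=q^{m+3}$ values. By Hoeffding's inequality and a union bound, all of their empirical laws are within $\theta=m^{-2}$ of the truth in $\ell_1$, except with probability
$$p^3\,2^N\exp\{-n/(2m^4)\}\to0.$$
Laws on $N$ points within $\theta\le1/2$ have entropies within $\theta\log(N/\theta)$ [9, Theorem 17.3.3], and this tends to zero. So all statistics of Algorithm 1 converge uniformly to their population values.

Let $\delta=\min(\alpha,\alpha_0-\alpha)/3$ and $k=3$. Choose $L$ so large that (14) forces each mutual information among the variables of $A$, given $Z$ and possibly the third variable, to be within $\delta$ of its mean value under $\tilde P_Z$. This is possible by Pinsker's inequality and uniform continuity on $\mathcal A^3$. Let $v$ satisfy Lemma 6 and be at distance greater than $\gamma$ from every cycle of length at most $2\gamma$. Almost all nodes qualify.

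(a) A non-neighbour $w$ is joined to $v$ by at most one path of length at most $\gamma$. If this path exists and has no collider, let $S$ consist of one interior node. Otherwise let $S=\emptyset$. As in the proof of Theorem 1, the information under $\tilde P_Z$ is zero, so the edge is deleted.

(b) Let $w$ be the other endpoint, and take $A=\{v,w\}\cup S$ for any $S$ with $|S|\le1$. Then $w\in T$. A member of $S$ outside $T$ is independent of the pair under $\tilde P_Z$. By Lemma 7(i), the population statistic is at least $\alpha_0-\delta$ in every case, so the edge is retained.

(c) By (a) and (b), the reported neighbours of $v$ are correct. For two of them, take $A=\{i,v,j\}$, which lies in $T$. If $v$ is a collider on this path, then $X_i$ and $X_j$ are independent under $\tilde P_Z$. Otherwise Lemma 7(ii) applies. $\square$

## Appendix C. Proof of Theorem 3

*Part (i).* The statement involves only second moments, so we may take the errors to be Gaussian. Conditioning further on $X_w$ lowers $\mathrm{Var}(X_u\mid Z)$ by at least $\mathrm{Cov}(R_u,R_w)^2$. Telescoping as in Lemma 3 shows that $p^{-2}\sum_{u,w}\mathrm{Cov}(R_u,R_w)^2$ has mean at most $1/m$. As before, we may work with a tame deterministic sequence along which this average tends to zero.

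We first prove the analogue of Lemma 4(i). Let $V_\Delta$ be the set of non-anchors of degree at most $\Delta$. The precision matrix $\Theta$ satisfies $\Theta_{uu}\le(1+\Delta M^2)/\kappa$ on $V_\Delta$. For $T\subset V_\Delta$ with $|T|\le s$,
$$(\Theta_{TT})^{-1}\preceq\mathrm{Cov}(R_T)\preceq s\,\mathrm{Id}.$$
These covariances therefore lie in a compact set of positive definite matrices.

Quantize each $R_u$, $u\in V_\Delta$, by a finite partition of the line into intervals, and make the other coordinates constant. Along nested partitions that generate the Borel sets, the total correlation of the quantized $R_T$ increases to $\mathrm{TC}(R_T)$. Both are continuous in the covariance, so Dini's theorem makes the convergence uniform. For each fixed partition, the quantized vector has $\bar I\to0$, and its total correlation is at most $\mathrm{TC}(R_{V\setminus U})$. Hence (T3) gives
$$\sum_T\mathrm{TC}(R_T)\le\mathrm{TC}(R_{V\setminus U})+o(p)$$
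for any collection of at most $p$ edge-disjoint polytrees of bounded size in $V_\Delta$.

Let $h$ denote differential entropy. For $v\notin U$, put $j_v=h(R_v)-h(\epsilon_v)\le\frac12\log(1/\kappa)$. Identity (8) holds with $Y=Z$. Also,
$$h(X)=\sum_vh(\epsilon_v)-\log|\det(\mathrm{Id}-W)|,\qquad h(X_U)-\sum_{v\in U}h(\epsilon_v)\le\tfrac m2\log(1/\kappa).$$
It follows that $\mathrm{TC}(R_{V\setminus U})\le\sum_{v\notin U}j_v+o(p)$.

Now enlarge a collection of pieces as in Lemma 4, using the one-head pieces contained in $V_{\Delta'}$ for $\Delta'\ge\Delta$. By (T1), the limiting fraction of nodes that are not heads tends to zero as $\Delta'\to\infty$. We conclude that
$$\sum_Td(T\mid Z)=o(p) \tag{15}$$
for disjoint pieces of bounded size in any fixed $V_\Delta$.

Suppose that $\Omega(p)$ nodes violate (i) along a subsequence. By (T1) and (T2), for a large fixed $\Delta$, at least half of them have $N_{2L}(v)\subset V_\Delta$ and no cycle in $G_L(\{v\})$. We can then greedily select $\Omega(p)$ of them whose trees $T=G_L(\{v\})$ are disjoint. By (15), one of these has $d(T\mid Z)\to0$.

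Let $Q$ be the centred Gaussian law of $(Z,X_T)$ obtained from the law of $Z$ and $Q_{T,Z}$. The true law has relative entropy $d(T\mid Z)\to0$ from $Q$. So the variances of all linear functions of $(Z,X_T)$ under the two laws agree up to a uniform factor $1+o(1)$.

Substitution in the structural equations writes each $X_u$, $u\in T$, as a linear function of $Z$ plus $F_u+F'_u$. Here $F_u$ is linear in the input residuals and $F'_u$ is linear in the head errors. Under $Q$, these residuals, these errors and $Z$ are all independent. Put $y_u=\mathrm{Var}_QF_u$ and $z_u=\mathrm{Var}_Q(F_u+F'_u)\le1+o(1)$. At a head,
$$y_u=\sum_{t\in pa(u)}W_{ut}^2\,y_t,\qquad z_u=\mathrm{Var}(\epsilon_u)+\sum_{t\in pa(u)}W_{ut}^2\,z_t .$$
If $y_t\le cz_t$ for all parents, then $y_u\le c(z_u-\kappa)\le c\{1-\kappa+o(1)\}z_u$. By induction from the inputs, $y_v\le(1-\kappa)^L+o(1)$.

Finally, $F'_v=X_v^{(L)}$. Under the true law, its projection on the span of $Z$ has variance $o(1)$, because it is uncorrelated with $Z$ under $Q$. Since $R_v-X^{(L)}_v$ equals $F_v$ minus this projection, its variance is at most $(1-\kappa)^L+o(1)$. This contradicts the choice of $v$.

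*Part (ii).* For $n\ge N+\log p$ independent isotropic sub-Gaussian vectors in dimension $N$, the sample covariance is within $O(\sqrt{(N+\log p)/n})$ of the identity in spectral norm, except with probability $O(p^{-4})$ [22, Theorem 4.6.1]. Apply this to each triple together with the anchors, after whitening. Two-sided relative bounds pass to Schur complements, so all the sample partial correlations converge uniformly. It remains to study their population values.

Write $\|\cdot\|$ for the standard deviation, and put $\theta=\{2(1-\kappa)^L\}^{1/2}$, where $L$ is large. Let $B_0$ contain the anchors, the exceptions to (i) at depths $L$ and $9L$, and the nodes within distance $9L$ of a cycle of length at most $18L$. Then $|B_0|=o(p)$.

For $A\subset V\setminus B_0$ with $|A|\le3$, the graph $G_L(A)$ is a forest. Let $\bar X$ solve its structural equations with the inputs set to zero. For $u\in A$, the expansion of $\bar X_u$ in the errors contains every term of $X_u^{(L)}$ and only terms of $X_u^{(9L)}$. Orthogonality of the errors gives
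$$\|R_u-\bar X_u\|\le\theta+\|X_u^{(9L)}-X_u^{(L)}\|\le3\theta.$$
For small $\theta$, the variances of these $\bar X_u$ are at most two. Conditioning in a causal order shows that any $j$ of them have covariance determinant at least $\kappa^j$. Partial correlations within $R_A$ and within $\bar X_A$ therefore differ by $O(\theta)$, with a constant depending only on $\kappa$.

Consider an edge $u\to w$ of the forest with $|W_{wu}|\ge\lambda$, and a third node $t$, all in $A$. If the path from $w$ to $t$ starts with a child of $w$, the partial covariance of $\bar X_u$ and $\bar X_w$ given $\bar X_t$ is
$$W_{wu}\mathrm{Var}(\bar X_u)\{1-\mathrm{Corr}(\bar X_w,\bar X_t)^2\}.$$
Otherwise it is $W_{wu}$ times the residual variance of $\bar X_u$ given $\bar X_t$. In both cases, and also without conditioning, the absolute partial correlation is at least $\lambda\kappa^3/8$. The endpoints of a collider-free path of two such edges have absolute correlation at least $\lambda^2\kappa/2$.

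To handle nodes in $B_0$, let $\Pi$ be the orthogonal projection on the span of $\{R_w:w\in B_0\}$. Put $\pi_t=\|\Pi\epsilon_t\|^2/\|\epsilon_t\|^2$. Bessel's inequality gives $\sum_t\pi_t\le|B_0|=o(p)$. So there is $\delta_p\to0$ with $\pi_t\le\delta_p$ for all but $o(p)$ nodes. By (T1), for all but $o(p)$ nodes $u$, the set $N_L(u)$ avoids these exceptions and has at most $\delta_p^{-1/2}$ members. For such $u\notin B_0$,
$$\|\Pi X_u^{(L)}\|^2\le\|X_u^{(L)}\|^2\sum_{t\in N_L(u)}\pi_t=o(1).$$
Thus $\|\Pi R_u\|\le2\theta$ outside a set $B_1\supset B_0$ of size $o(p)$.

Take $v\notin N_1(B_1)$. We check the three conclusions.

(a) If $w\in B_0$, then $R_v$ and $R_w$ have correlation $O(\theta)$. Suppose $w\notin B_0$ is a non-neighbour. If $G_L(\{v,w\})$ has no collider-free path between them, the correlation is again $O(\theta)$. Otherwise, let $t$ be the neighbour of $v$ on that path. Then $t\notin B_0$, and $t$ d-separates the pair in $G_L(\{v,w,t\})$. The partial correlation given $t$ is $O(\theta)$.

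(b) Let $w$ be a neighbour joined by an edge with coefficient at least $\lambda$ in absolute value. The forest bounds apply with no conditioning node, and with any conditioning node outside $B_0$. Regressing on $R_t$ for $t\in B_0$ changes each of $R_v$ and $R_w$ by at most $2\theta$. Every statistic for this edge is therefore at least $\lambda\kappa^3/8-O(\theta)$.

(c) Two neighbours of $v$ have correlation $O(\theta)$ if both are parents. Otherwise, under the hypothesis of (c), their absolute correlation is at least $\lambda^2\kappa/2-O(\theta)$.

For large $L$, all of these quantities lie on the correct side of $\alpha$ by a fixed margin. $\square$

## References

[1] A. Anandkumar, V. Y. F. Tan, F. Huang and A. S. Willsky. High-dimensional Gaussian graphical model selection: walk summability and local separation criterion. *J. Mach. Learn. Res.* 13, 2012.

[2] Á. Backhausz and B. Szegedy. On large-girth regular graphs and random processes on trees. *Random Structures Algorithms* 53, 2018.

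[3] J. Bento and A. Montanari. Which graphical models are difficult to learn? *NIPS*, 2009.

[4] S. Bongers, P. Forré, J. Peters and J. M. Mooij. Foundations of structural causal models with cycles and latent variables. *Ann. Statist.* 49, 2021. See also [11].

[5] L. Bowen. The ergodic theory of free group actions: entropy and the f-invariant. *Groups Geom. Dyn.* 4, 2010.

[6] G. Bresler. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.

[7] W. Chen, M. Drton and A. Shojaie. Causal structural learning via local graphs. arXiv:2107.03597, 2021.

[8] A. Coja-Oghlan and W. Perkins. Bethe states of random factor graphs. arXiv:1709.03827, 2017.

[9] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

[10] P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.* 35, 1960.

[11] P. Forré and J. M. Mooij. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775, 2017.

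[12] M. Kalisch and P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *J. Mach. Learn. Res.* 8, 2007.

[13] E. Mokhtarian, S. Salehkaleybar, A. Ghassami and N. Kiyavash. A unified experiment design approach for cyclic and acyclic causal models. arXiv:2205.10083, 2022.

[14] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 2008.

[15] R. M. Neal. On deducing conditional independence from d-separation in causal graphs with feedback. *J. Artif. Intell. Res.* 12, 2000.

[16] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[17] T. Richardson. A polynomial-time algorithm for deciding Markov equivalence of directed cyclic graphical models. *UAI*, 1996.

[18] A. Sondhi and A. Shojaie. The reduced PC-Algorithm: improved causal structure learning in large random networks. arXiv:1806.06209, 2018.

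[19] P. Spirtes. Directed cyclic graphical representations of feedback models. *UAI*, 1995.

[20] P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*, 2nd edition. MIT Press, 2000.

[21] C. Uhler, G. Raskutti, P. Bühlmann and B. Yu. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* 41, 2013.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[23] H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28, 1975.
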